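# One Pre-run Is Enough: Near-Optimal Ahead-of-Time Scheduling of Task Graphs with Random Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

An ahead-of-time (AoT) scheduler fixes the stream, order and synchronizations of all tasks once and then replays them. This removes scheduling overhead, but the schedule cannot react when a task runs late. We bound this loss for arbitrary graphs of $n$ tasks on $k$ streams. The task durations are independent, with arbitrary and unknown distributions. From the durations seen in a *single* run, we construct a fixed schedule with fewer than $2n$ synchronizations and expected makespan
$$(1+\varepsilon)\,W/k+\mathrm{poly}(\log n/\varepsilon)\cdot L,$$
where $W$ is the expected work and $L$ the expected critical path. Up to these factors, Graham's bound therefore needs no run-time scheduler. The assumptions cannot be dropped. Without the one run, or without independence, the loss can be $n^{\Omega(1)}$, and $k$ streams can be barely faster than one. Even for known and identical distributions, a loss of $\Omega(\log^2 n/\log\log n)$ can be unavoidable.

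## 1 Introduction

Deep learning frameworks execute the same graph of GPU tasks many times. Kwon, Yu, Jeong and Chun [1] showed that scheduling these tasks at run time can take longer than running them. Their engine, Nimble, assigns tasks to streams in advance, records one *pre-run*, and replays it. Its stream assignment has *maximum logical concurrency*: tasks with no path between them never share a stream. With a processor behind every stream, such a schedule is optimal whatever the durations are.

That guarantee needs as many processors as the width of the graph. With fewer, unrelated tasks must share streams, and the schedule acquires dependencies that the graph does not have. Delays then travel along streams and across synchronizations, and they accumulate over exponentially many new paths. A run-time scheduler avoids this problem. By starting any ready task on any idle processor, it finishes in expected time at most $W/k+L$ [2].

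We ask how much of this guarantee survives when every decision is made ahead of time. Our main result, Theorem 5, is an algorithm that sees the durations of one pre-run and outputs a fixed schedule with expected makespan at most
$$(1+\varepsilon)\,W/k+O(\varepsilon^{-3}\log^7 n)\,L .$$
It assumes only that the durations are independent and have finite means. When the parallelism $W/L$ exceeds $k$ by a sufficient polylogarithmic factor, the fixed schedule is within $1+o(1)$ of a scheduler that knows all durations in advance. Another choice of parameters is within $O(\log^6 n)$ of that scheduler on every graph.

Together with our other results, this gives the following worst-case ratios between AoT scheduling and the best run-time scheduling.

| Durations | Information available | Lower bound | Upper bound |
|---|---|---|---|
| independent | graph only | $\Omega(n^{1/11})$ | $n$ (trivial) |
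| independent | one pre-run | $\Omega(\log^2 n/\log\log n)$ | $O(\log^6 n)$ |
| independent | all distributions | $\Omega(\log^2 n/\log\log n)$ | $O(\log^4 n)$ |
| dependent | joint distribution | $\Omega(n^{1/11})$ | $n$ (trivial) |

To our knowledge, no polylogarithmic upper bound was known for general graphs, even with the distributions given. The table separates the polylogarithmic cases from the polynomial ones. It does not determine the exponents.

## 2 Background

**Task Graphs.** Let $G=(V,E)$ be a DAG on $n\ge2$ numbered tasks, and write $u\prec v$ if a nonempty path leads from $u$ to $v$. A map $f$ is *monotone* if $u\prec v$ implies $f(u)\le f(v)$. The *components* of $U\subseteq V$ are those of the graph on $U$ that joins all comparable pairs. For $X\in\mathbb R_{\ge0}^V$, let $X(U)=\sum_{v\in U}X_v$, and let $\mathrm{cp}(X)$ be the largest weight of a chain of $\prec$.

**Stream Schedules.** A *$k$-stream schedule* $S$ consists of $k$ FIFO lists of commands. A command launches a task, records an event, or waits for a recorded event. Every task is launched once, and each wait counts as one *synchronization*. The list orders and the record–wait pairs must generate a partial order whose restriction $<_S$ to $V$ contains $\prec$.

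Each stream acts as one processor, and records and waits take no time. The makespan $T_S(X)$ is therefore the largest weight of a chain of $<_S$. Durations do not depend on the schedule, so we do not model interference between concurrent kernels.

**Random Durations.** For random $X$, put $W=\mathbb E\,X(V)$ and $L=\mathbb E\,\mathrm{cp}(X)$. Let $\mathrm{OPT}$ be the expected optimal makespan on $k$ processors when $X$ is known in advance. Then
$$\max(W/k,\,L)\le \mathrm{OPT}\le W/k+L,$$
and greedy run-time scheduling meets the upper bound [2]. A *pre-run* is an independent copy $X'$ of $X$.

## 3 Motivation

**The Graph Alone Does Not Suffice.** Nimble chooses its streams without looking at durations. With a bounded number of streams, no such method has a useful worst-case guarantee.

**Theorem 1.** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there are a DAG with $O(k^{11}/\varepsilon^4)$ tasks and a distribution on $X\in\{0,1\}^V$ with the following properties. Every outcome has optimal makespan $1$ on $k$ processors. Every $k$-stream schedule has $\mathbb E\,T_S(X)\ge(1-\varepsilon)k$.*

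The proof is in Appendix B.1. Since a single stream always has ratio at most $k$, dependent durations can erase almost all the benefit of multiple streams. By averaging, every randomized scheduler that sees only the graph also does this badly on some fixed vector $X$. A fixed vector has independent coordinates, so the theorem gives both the first and the last row of the table.

**A Pre-run Is Not a Forecast.** If tasks are rarely slow, the slow tasks of $X'$ and those of $X$ are mostly different. A pre-run thus says little about any individual task. We use it only to estimate totals over sets of tasks. Those sets are themselves chosen from the pre-run, so the algorithm must keep this choice from biasing the estimates downward.

## 4 Scheduler Design

The scheduler first computes a *clock*, a monotone map whose short time windows break into components with few slow tasks. It then distributes the streams over these components recursively.

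Both stages use $J=\lceil\log_2 n\rceil$, a top scale $s_0>0$, the scales $s_j=2^{-j}s_0$, and integer parameters $R,D\ge1$. Put $B=3RD$.

### 4.1 Clock Construction

For each $j<J$, suppose we have a monotone map $\lambda_j:V\to\mathbb Z$ with $r_j$ distinct values. Its level sets are called *layers*. The *cone* of $u$ at scale $j$ is
$$C_j(u)=\{v: u\preceq v,\ \lambda_j(v)=\lambda_j(u)\}.$$

> **Algorithm 1: Clock construction.**
>
> **Input** $G$, $s_0$ and $\lambda_0,\dots,\lambda_{J-1}$. Steps 1–3 are performed for each $j<J$.
>
> **Step 1** For a task $v$ in a layer $A$ of $\lambda_j$, put $A(v)=\{u\in A:u\preceq v\}$ and $i(v)=\lfloor\log_2|A(v)|\rfloor$.
>
> **Step 2** For each $A$ and $i$, form $M_{A,i}\subseteq A$ by including each task independently with probability $\min(1,4\cdot2^{-i}\ln 2n)$. Repeat until $1\le|A(v)\cap M_{A,i}|\le24\ln 2n$ for all $v\in A$ with $i(v)=i$.
>
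> **Step 3** Sort the distinct triples $\big(\lambda_j(v),\,i(v),\,|A(v)\cap M_{A,i(v)}|\big)$ lexicographically. Let $\varphi_j(v)$ be the rank of the triple of $v$, counted from $0$.
>
> **Output** The clock $t=\sum_{j<J}s_j\varphi_j$.

A *level-$j$ window* is a set $t^{-1}\big([as_j,(a+1)s_j)\big)$ with $a\in\mathbb Z$. Let $H$ be the least multiple of $s_0$ that exceeds all values of $t$.

**Layers from a Pre-run.** Let $s_0$ be the least integer power of two that is at least $\max_vX'_v$. If $X'=0$, we instead put $s_0=0$ and use a single stream.

Each task independently receives at most one *label*, with each $j\in\{0,\dots,J-1\}$ chosen with probability $\gamma=1/(RJ)$. Define
$$F_j=\{v: v\text{ has label }j\text{ and }X'_v>s_{j+1}\}.$$
Let $-\lambda_j(v)$ be the largest size of a chain in $\{u\in F_j:u\succ v\}$.

For a given $s_0$, the clock sees the pre-run only through the sets $F_j$. Membership in $F_j$ is evidence that a duration is large, while non-membership reveals little. This is why the same pre-run can also be used to estimate work.

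### 4.2 Stream Assignment Algorithm

**Goal of the Algorithm.** Given positive weights $\nu$, we divide the streams in proportion to weight. We keep fractional *shares* throughout the recursion, so that rounding losses do not compound. With a pre-run, the weights are $\nu_v=X'_v+s_0/n$.

> **Algorithm 2: Stream assignment.**
>
> Run $\mathrm{Place}(U,0,k)$ for the nonempty level-0 windows $U$, one after another in clock order. A call $\mathrm{Place}(U,j,x)$ owns $\lfloor x\rfloor$ streams and proceeds as follows.
>
> **Step 1** If $j=J$, run $U$ on one stream in topological order and return.
>
> **Step 2** The share of $Y\subseteq U$ is $x_Y=x\,\nu(Y)/\nu(U)$. List the components of $U$ by their least task number. A component is *light* if its share is at most $1/D$, and *heavy* otherwise.
>
> **Step 3** Cut the list into consecutive *groups*, closing a group as soon as its share reaches $R$. Add any remainder to the last closed group. If none was closed, $U$ is the only group. The groups run in parallel, and a group $\Gamma$ gets $\lfloor x_\Gamma\rfloor$ streams.
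>
> **Step 4** Let $\Gamma^{\rm l}$ and $\Gamma^{\rm h}$ be the unions of the light and of the heavy components of $\Gamma$. Make $b=\min(\lfloor x_\Gamma\rfloor,B)$ *bins*. A light component goes to bin $\lfloor bw/\nu(\Gamma^{\rm l})\rfloor$, where $w$ is the weight of the earlier light components of $\Gamma$. Run the bins in parallel, each on one stream in topological order.
>
> **Step 5** After the bins of $\Gamma$ finish, run $\mathrm{Place}(U',j+1,x_\Gamma)$ for the at most two nonempty intersections $U'$ of $\Gamma^{\rm h}$ with level-$(j+1)$ windows, one after another in clock order.

**Analysis.** A *route* picks one group from each top-level call, and recursively one group from each call of level below $J$ made by a picked group. For a level-$j$ group $\Gamma$, let $m_\Gamma$ be the largest $\nu$-weight of its bins, and put
$$Z_\Gamma(X)=\max_{\text{bins }\beta\text{ of }\Gamma}\ \sum_{v\in\beta}\min(X_v,s_j)\;+\;s_{j+1}\,\big|\{v\in\Gamma^{\rm h}:X_v>s_{j+1}\}\big| .$$
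The main result follows from the next three theorems, which are proved in Appendix A.

**Theorem 2.** *The clock is monotone, and $H=O(\log^2n)\sum_{j<J}r_js_j$. For $j<J$, every component of a level-$j$ window lies in some cone $C_j(u)$.*

**Theorem 3.** *Algorithm 2 yields a $k$-stream schedule $S$ with at most $2(n-1)$ synchronizations. Moreover:*

*(a) Every group has at most $B$ heavy components, and each is a component of its window.*

*(b) Every route $\rho$ has at most $H/s_j$ groups of level $j$, and*
$$\sum_{\Gamma\in\rho}m_\Gamma\le\Big(1+\frac1R+\frac{2J}D\Big)\frac{\nu(V)}k .$$

*(c) For every $X$, the vector $\hat X_v=\min(X_v,s_0)$ satisfies $T_S(\hat X)\le s_0+\max_\rho\sum_{\Gamma\in\rho}Z_\Gamma(X)$.*

**Theorem 4.** *Let the durations be independent and let $R\ge2$. Build the layers, weights and schedule from the pre-run as above, but with a value $s_0>0$ fixed in advance. With probability at least $1-2n^{-2}$, for all $j<J$ every level-$j$ group satisfies*
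$$Z_\Gamma(X)\le(1+10/R)\,m_\Gamma+O(BRJ\log n)\,s_j .$$

**Theorem 5 (main theorem).** *Let the durations be independent with finite means, and let $\varepsilon\in(0,1]$. From $G$, $k$ and one pre-run, the scheduler with $R=\lceil43/\varepsilon\rceil$ and $D=RJ$ produces a $k$-stream schedule with at most $2(n-1)$ synchronizations and*
$$\mathbb E\,T_S(X)\le(1+\varepsilon)\,W/k+O(\varepsilon^{-3}\log^7n)\,L .$$
*With $R=2$ and $D=1$, it achieves*
$$\mathbb E\,T_S(X)\le O(\log n)\,W/k+O(\log^6n)\,L=O(\log^6n)\,\mathrm{OPT}.$$
*The expectations are over $X$, $X'$ and the algorithm's coins. All implied constants are absolute.*

***Proof of Theorem 5.*** Put $\mu=\mathbb E\max_vX_v$, so that $W/n\le\mu\le L$. We may assume $\mu>0$. We have
$$T_S(X)\le T_S(\hat X)+\sum_v(X_v-s_0)^+ .$$
The $v$-th term of the sum is at most $X_v\mathbf 1[X_v>\max_{u\ne v}X'_u]$. By independence, this has the same law as $X_v\mathbf 1[X_v>\max_{u\ne v}X_u]$. The latter variables add up to at most $\max_vX_v$, so the sum has expectation at most $\mu$.

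If $s_0=0$ then $T_S(\hat X)=0$. We split the remaining outcomes into three cases.

First, suppose $s_0>2n\mu$. Then $\max_vX'_v>n\mu$, so this event has probability at most $1/n$. It is independent of $X$, and $T_S(\hat X)\le X(V)$. It therefore contributes at most $W/n\le\mu$ to $\mathbb E\,T_S(\hat X)$.

Second, suppose $s_0=2^a\le2n\mu$ and the conclusion of Theorem 4 fails. On the event $s_0=2^a$, the scheduler behaves exactly as it does with $2^a$ fixed in advance. For each $a$, this case thus has probability at most $2n^{-2}$. Since $T_S(\hat X)\le ns_0$, the total contribution is at most
$$\sum_{a:\,2^a\le2n\mu}n2^a\cdot2n^{-2}\le8\mu .$$

Otherwise, Theorems 3 and 4 give
$$T_S(\hat X)\le s_0+\kappa\,\frac{X'(V)+s_0}k+O(BRJ^2\log n)\,H,\qquad \kappa=\Big(1+\frac{10}R\Big)\Big(1+\frac1R+\frac{2J}D\Big).$$
Every task of $F_j$ has $X'_v>s_{j+1}$, so $r_j\le1+\mathrm{cp}(X')/s_{j+1}$. Also $s_0\le2\,\mathrm{cp}(X')$. By Theorem 2, $H=O(\log^3n)\,\mathrm{cp}(X')$.

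Taking expectations and using $\kappa=O(\log n)$, we obtain
$$\mathbb E\,T_S(X)\le\kappa\,W/k+O(R^2D\log^6n)\,L .$$
For $D=RJ$ we have $\kappa\le1+43/R$. Both claims follow. ∎

## 5 Evaluation of the Guarantee

We now compare one pre-run with full knowledge of the distributions. Full knowledge still leaves a polylogarithmic loss.

**Theorem 6.** *For every sufficiently large $k$, there are instances with independent, identically distributed $0/1$ durations and $\mathrm{OPT}\le3$ of each of the following kinds.*

*(a) $n=k^{\Theta(1)}$, and every $k$-stream schedule has $\mathbb E\,T_S(X)=\Omega(\log^2n/\log\log n)$.*

*(b) $n=2^{O(k\log\log k)}$, and every $k$-stream schedule has $\mathbb E\,T_S(X)=\Omega(k)$.*

Part (b) shows that $\log n$ cannot be replaced by $\log k$ in Theorem 5. It also shows that, as a function of $k$ alone, the worst-case ratio is $\Theta(k)$.

Knowing the distributions does improve our upper bound.

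**Theorem 7.** *For independent durations with finite means, some $k$-stream schedule with at most $2(n-1)$ synchronizations has $\mathbb E\,T_S(X)\le O(\log n)\,W/k+O(\log^4n)\,L$.*

The proofs are in Appendices B.2 and C.

## 6 Related Works

Nimble [1] minimizes synchronizations on graph edges subject to maximum logical concurrency. We bound the number of streams instead, and we allow waits that do not correspond to edges. Fixed schedules that add precedence constraints belong to the earliest-start policies of stochastic project scheduling [3].

The closest quantitative results concern tasks without precedence constraints. Kleinberg, Rabani and Tardos [4] approximate the best fixed assignment within a constant, and we borrow their separate treatment of exceptionally long tasks. Fixed assignments can lose $\Omega(\log k/\log\log k)$ against adaptive policies [5], and limited forms of adaptivity are studied in [6, 7]. Single-sample guarantees are known for prophet inequalities [8] and have been studied for one-machine sequencing [9].

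Our schedules are series-parallel. Salamon and Galpin [10] show that a series-parallel extension chosen without the durations can have unbounded slowdown. With $k=n$, Theorem 5 shows that one sample of independent durations makes the slowdown in expected makespan polylogarithmic.

At a single scale, Algorithm 1 plays the role of the $O(\log^2n)$-phase clustering of Davies et al. [11] for communication delays. Its sampling of ancestors is in the spirit of Cohen [12]. The peeling in Appendix C resembles that of Lepère and Rapine [13], and dividing processors by work is the idea of proportional mapping [14]. We add a clock that serves all scales at additive cost, and a way to obtain both the clock and the work estimates from one sample.

Theorem 1 combines the standard examples of order dimension [15] with the convexity construction of unique paths [16]. Random layered graphs, which we use for Theorem 6, also give lower bounds for communication delays [17].

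## 7 Conclusion

For independent durations, one pre-run brings the worst-case cost of AoT scheduling from polynomial down to polylogarithmic, and further profiling cannot make it constant. On sufficiently parallel graphs the relative cost vanishes. Our bounds are asymptotic, and we make no claim about measured GPU performance. The exact exponent of $\log n$ remains open. It lies between 2 and 4 for known distributions, and between 2 and 6 for one pre-run.

## Appendix A Proofs on the Scheduler

### A.1 Proof of Theorem 2

We first check that Step 2 terminates. Fix $v\in A$ with $i(v)=i$, and consider the count $|A(v)\cap M_{A,i}|$. If the sampling probability is $1$, the count lies in $[1,8\ln2n]$. Otherwise it is binomial with mean in $[4\ln2n,8\ln2n]$. It is then zero with probability at most $(2n)^{-4}$. It exceeds $24\ln2n$ with probability at most $(2n)^{8(e-1)-24}\le(2n)^{-10}$. Each trial therefore succeeds with probability at least $1/2$.

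Let $u\prec v$. Then $\lambda_j(u)\le\lambda_j(v)$. If equality holds, then $A(u)\subseteq A(v)$, so $i(u)\le i(v)$. If both of these equal $i$, then
$$A(u)\cap M_{A,i}\subseteq A(v)\cap M_{A,i}.\tag{1}$$
Hence every $\varphi_j$ is monotone, and so is $t$. Moreover, $\varphi_j(u)=\varphi_j(v)$ forces equality in (1). There are $O(r_j\log^2n)$ triples at scale $j$, which gives the bound on $H$.

Now let $u\prec v$ lie in one level-$j$ window. All summands of $t$ are monotone, so
$$s_j\big(\varphi_j(v)-\varphi_j(u)\big)\le t(v)-t(u)<s_j .$$
Thus $\varphi_j(u)=\varphi_j(v)$. All tasks $v$ of a component of the window therefore have the same layer $A$, the same index $i$, and the same nonempty set $A(v)\cap M_{A,i}$. The cone of any member of this set contains the component. ∎

### A.2 Proof of Theorem 3

**Validity.** Each component of a level-$(j+1)$ window lies in one component of a level-$j$ window. By induction, the set $U$ of a level-$j$ call is a union of components of one level-$j$ window.

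A group has share at least $R$ or equals the whole set of its call. Every group's share is therefore at least $R$ or equal to $k$. In either case,
$$1\le x_\Gamma\le(1+1/R)\lfloor x_\Gamma\rfloor .\tag{2}$$
Since $\sum_\Gamma\lfloor x_\Gamma\rfloor\le\lfloor x\rfloor$, the groups of a call can be given disjoint sets of streams.

Tasks $u\prec v$ of one call lie in the same component. They go to the same bin, to the same recursive call, or to two recursive calls with that of $u$ first. Top-level calls also respect $\prec$, because $t$ is monotone. Algorithm 2 thus describes a series-parallel order that contains $\prec$.

**Synchronizations.** Discard empty bins. Give each part of the series-parallel expression a leading stream, on which it begins and ends. Parts in series use the same leader.

For $r$ parts in parallel, the first inherits the leader. The leader records an event, and the other $r-1$ leaders wait for it. Each of them records an event on finishing. The first leader waits for these events after finishing its own part.

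Parallel parts use disjoint streams, so this realizes exactly the series-parallel order. It uses $2(r-1)$ waits per parallel composition. The numbers $r-1$ add up to at most $n-1$, since the expression has $n$ leaves.

**Part (a).** Apart from the component that closed it, if any, a group has share less than $2R$. It therefore has at most $2RD+1\le B$ heavy components. Its light components have total share at most $2R+1\le3R$.

**Part (b).** A route reaches at most one call in each window, which gives the first claim.

For a group $\Gamma$ of a call $(U,j,x)$, put $\tau_\Gamma=\nu(\Gamma)/x_\Gamma=\nu(U)/x$. A light component weighs at most $\tau_\Gamma/D$, so Step 4 gives $m_\Gamma\le\nu(\Gamma^{\rm l})/b+\tau_\Gamma/D$. If $b=B$, the first term is at most $3R\tau_\Gamma/B=\tau_\Gamma/D$. Otherwise we apply (2). In both cases,
$$m_\Gamma\le(1+1/R)\,\nu(\Gamma^{\rm l})/x_\Gamma+2\tau_\Gamma/D.\tag{3}$$

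Along a route, the level-0 values $\tau_\Gamma$ add up to $\nu(V)/k$. Also
$$\tau_\Gamma=\nu(\Gamma^{\rm l})/x_\Gamma+\sum_{U'}\nu(U')/x_\Gamma,$$
where $\nu(U')/x_\Gamma$ is the value of $\tau$ for every group of the recursive call on $U'$. Hence $\sum_{\Gamma\in\rho}\nu(\Gamma^{\rm l})/x_\Gamma\le\nu(V)/k$. For the same reason, the values $\tau_\Gamma$ on each of the $J$ levels of $\rho$ add up to at most $\nu(V)/k$. Summing (3) proves (b).

**Part (c).** A chain of $<_S$ meets at most one group of each call and at most one bin of each group. Some route therefore contains all the groups that it meets.

A task $v$ placed at level $j$, in Step 1 or Step 4, lies in the heavy part of one group at each level $i<j$. Its truncated duration satisfies
$$\hat X_v\le\min(X_v,s_j)+\sum_{i<j}s_{i+1}\mathbf 1[X_v>s_{i+1}] .$$
Sum this over the chain. All terms are counted by $\sum_{\Gamma\in\rho}Z_\Gamma(X)$, except the terms $\min(X_v,s_J)$ of tasks placed in Step 1. These add up to at most $ns_J\le s_0$. ∎

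### A.3 Proof of Theorem 4

We bound the two terms of $Z_\Gamma$ separately.

**Lemma 1.** *With probability at least $1-n^{-2}$, every cone $C_j(u)$ has at most $1+10RJ\ln n$ tasks with $X_v>s_{j+1}$.*

***Proof of Lemma 1.*** Fix $j$, $u$ and $i\in\{0,-1,\dots,1-n\}$. Let $I=\{v\succ u:\lambda_j(v)=i\}$, and put
$$\Pi=\prod_{v\in I}\mathbf 1[v\notin F_j]\,(1+\gamma)^{\mathbf 1[X_v>s_{j+1}]} .$$
Reveal $X_v$, $X'_v$ and the label of $v$ in reverse topological order. The value $\lambda_j(v)$ depends only on strict descendants of $v$, so membership in $I$ is known before $v$ is revealed. With $q=\Pr[X_v>s_{j+1}]$, the factor of a task $v\in I$ has conditional expectation $(1-\gamma q)(1+\gamma q)\le1$. Hence $\mathbb E\,\Pi\le1$.

There are at most $n^3$ triples $(j,u,i)$. By Markov's inequality, with probability at least $1-n^{-2}$ all of them have $\Pi<n^5$.

Now take $i=\lambda_j(u)$, so that $I=C_j(u)\setminus\{u\}$. A task $v\succ u$ in $F_j$ has $\lambda_j(v)>\lambda_j(u)$, so $I\cap F_j=\emptyset$. The number of $v\in I$ with $X_v>s_{j+1}$ is then at most $5\ln n/\ln(1+\gamma)\le10RJ\ln n$. ∎

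**Lemma 2.** *With probability at least $1-n^{-2}$, for all $j<J$ every level-$j$ bin $\beta$ satisfies*
$$\sum_{v\in\beta}\min(X_v,s_j)\le(1+10/R)\,\nu(\beta)+O(BR\log n)\,s_j .$$

***Proof of Lemma 2.*** Put $\theta=1/R\le1/2$. Condition on $F_0,\dots,F_{J-1}$ and on the coins of Algorithm 1. This fixes all windows and their components. The law of $X$ is unchanged, and the $X'_v$ remain independent.

For every bounded nondecreasing $g\ge0$, we claim that
$$\mathbb E[g(X'_v)\mid F_0,\dots,F_{J-1}]\ge(1-\theta)\,\mathbb E\,g(X_v).\tag{4}$$
If $v\in F_i$, then $X'_v$ is conditioned on exceeding $s_{i+1}$, which cannot lower the mean of $g$. Otherwise we condition on the event $\mathcal N$ that $v$ lies in no $F_i$. This contains the event that $v$ has no label, which has probability $1-\theta$ and is independent of $X'_v$. So
$$\mathbb E[g(X'_v)\mid\mathcal N]\ge\mathbb E[g(X'_v)\mathbf 1_{\mathcal N}]\ge(1-\theta)\,\mathbb E\,g(X_v).$$

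The bins still depend on $X'$, but they come from a small fixed family. The set $U$ of a level-$j$ call is a level-$j$ window, intersected when $j>0$ with a union of at most $B$ components of a level-$(j-1)$ window. A nonempty bin consists of an interval of the component list of $U$, with at most $B$ heavy components removed. Each window or component can be named by one of its tasks. There are thus at most $(n+1)^{2B+3}$ candidate sets at each level.

Fix a level $j$ and a candidate $\beta$, and put
$$Y=\sum_{v\in\beta}\min(X_v/s_j,1),\qquad Y'=\sum_{v\in\beta}\min(X'_v/s_j,1).$$
By (4), their conditional means satisfy $y'\ge(1-\theta)y$. Both are sums of independent $[0,1]$ variables, so
$$\mathbb E\,e^{\theta Y}\le e^{\theta(1+\theta)y},\qquad \mathbb E\,e^{-\theta Y'}\le e^{-\theta(1-\theta)y'}.$$
Except with probability $2e^{-z}$, we therefore have $Y\le(1+\theta)y+Rz$ and $Y'\ge(1-\theta)y'-Rz$. By convexity, $(1+\theta)/(1-\theta)^2\le1+10\theta\le6$ on $[0,1/2]$. It follows that
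$$Y\le(1+10\theta)Y'+7Rz .$$
Finally, $s_jY'\le\nu(\beta)$. Take $z=\ln\big(2Jn^2(n+1)^{2B+3}\big)=O(B\log n)$ and apply a union bound over all levels and candidates. ∎

***Proof of Theorem 4.*** By Theorems 2 and 3(a), $\Gamma^{\rm h}$ is covered by at most $B$ cones of scale $j$. Lemma 1 bounds the second term of $Z_\Gamma$, and Lemma 2 bounds the first. ∎

### A.4 Time Complexity Analysis

The relation $\prec$ can be computed in $O(n^3)$ operations. After that, each scale of Section 4.1 and each level of Algorithm 2 takes $O(n^2)$ operations in expectation, with sets of streams stored as intervals. The scheduler thus uses an expected $O(n^3)$ arithmetic operations, once, before any replay.

## Appendix B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

Let $K=\lceil k^2/\varepsilon\rceil$ and $\Lambda=\mathbb Z_{kK}\times\mathbb Z_{kK^2}$. For $0\le a<K$, let $w_a=(a,a^2)$. The tasks are the triples $(i,z,a)$ with $1\le i\le k$, $z\in\Lambda$ and $0\le a<K$, so $n=k^3K^4$. The edges are
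$$(i,z,a)\to(i+1,z+w_a,b)\qquad\text{for all }i<k\text{ and }b\ne a .$$
The *ray* of $(z,a)$ is $\{(i,z+iw_a,a):1\le i\le k\}$.

Every ray is an antichain. Suppose a path of $r$ edges joins two of its tasks, where $1\le r<k$. Let the third coordinates along the path be $a_0=a,a_1,\dots,a_r=a$. Then $\sum_{l<r}w_{a_l}=rw_a$ in $\Lambda$. Neither side wraps around, so the equality holds over the integers, and $\sum_{l<r}(a_l-a)^2=0$. All the $a_l$ are then equal, although every edge changes the third coordinate. This is a contradiction.

Let $X$ be the indicator of the ray of a uniformly random pair $(z,a)$. The optimal makespan is $1$: run the ancestors of the ray in zero time, then its $k$ tasks together, and then the rest.

Fix a schedule $S$, an index $i<k$ and $y\in\Lambda$. Put $e_a=(i,y-w_a,a)$ and $f_a=(i+1,y,a)$. If some $e_b$ follows $e_a$ on its stream, then $e_a<_Se_b\prec f_a$. Hence $e_a<_Sf_a$ for all but at most $k$ values of $a$.

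Tasks $i$ and $i+1$ of the random ray are $e_a$ and $f_a$ for a uniform pair $(y,a)$. They fail to satisfy $e_a<_Sf_a$ with probability at most $k/K$. The whole ray is therefore a chain of $<_S$ with probability at least $1-k^2/K\ge1-\varepsilon$, and in that case $T_S(X)=k$. ∎

### B.2 Proof of Theorem 6

Let $M=12k$. Choose $\delta\in[1/M,1/12]$ and integers $2\le h\le k$ and $m\ge1$ such that
$$\delta M\ge2(12hm)^m.\tag{5}$$
Put
$$d=\left\lceil\frac{128\ln M}{\ln(1/(4e\delta))}\right\rceil\ge128,\qquad N=M^2d^h,\qquad n=hN .$$
The graph will have $h$ *rows* of $N$ tasks, with edges only from each row to the next. A *cell* is a set of $N/M$ tasks in one row.

**Lemma 3.** *For large $k$, there is such a graph with the following properties.*

*(i) It has at most $2nd^h$ comparable pairs.*

*(ii) For any $M/4$ disjoint cells in a row and any $M/2$ disjoint cells in the next row, more than $\delta M^2/4$ pairs of these cells are joined by an edge.*

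***Proof of Lemma 3.*** Include each possible edge independently with probability $d/N$. The expected number of nonempty paths is at most $n\sum_{1\le r<h}d^r\le nd^h$. So (i) holds with probability at least $1/2$.

Fix two consecutive rows. Sets of sizes $N/4$ and $N/2$ in these rows span $dN/8$ edges in expectation. They span fewer than $dN/16$ with probability at most $e^{-dN/64}\le e^{-2N}$. There are at most $4^N$ such pairs of sets.

A collection of at most $\delta M^2/4$ cell pairs spans at most $\delta dN/4$ edges in expectation. It spans at least $dN/16$ with probability at most $(4e\delta)^{dN/16}\le M^{-8N}$. The two families of disjoint cells and the collection can be chosen in at most $M^{2N}2^{M^2}\le M^{3N}$ ways.

If (ii) fails, one of these two kinds of event occurs. Their total probability over all rows is at most $h\big((4/e^2)^N+M^{-5N}\big)<1/2$. ∎

Fix this graph, and let each task independently have duration $1$ with probability $q=k/n$, and $0$ otherwise. Then $W=k$. We have $\mathrm{cp}(X)\le1$ unless two comparable tasks both have duration $1$, and $\mathrm{cp}(X)\le h$ always. By (i),
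$$L\le1+h\cdot2nd^hq^2=1+2k^2/M^2\le2 .$$
Hence $\mathrm{OPT}\le3$.

**Chains of Cells.** Fix a schedule $S$. For each stream and row, list the tasks of that row in stream order. Cut the list into consecutive cells, discarding an incomplete last one. Each row gets at least $M-k$ cells.

Call a cell $c$ *inner* if its list has both a previous cell $c^-$ and a next cell $c^+$. Each row has at least $M-3k=3M/4$ inner cells. For inner cells $c_1,c_2$ in consecutive rows, write $c_1\Rightarrow c_2$ if an edge leads from $c_1^+$ to $c_2^-$. In that case all of $c_1$ precedes all of $c_2$ in $<_S$. Each cell is itself a chain of $<_S$.

Call every inner cell of the last row *alive*. An inner cell $c$ of an earlier row is alive if $c\Rightarrow c'$ for at least $\delta M$ alive cells $c'$.

Every row has at least $M/2$ alive cells. Otherwise, take the last row where this fails, which is not row $h$. It has $M/4$ inner cells that are not alive. Apply (ii) to their next cells and to the previous cells of $M/2$ alive cells in the following row. One of the $M/4$ cells then has more than $\delta M$ alive successors, a contradiction.

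**Collecting Long Tasks.** The weight $X(c)$ of a cell is binomial with mean $1/(12h)$. Thus
$$\Pr[X(c)\ge m]\ge\binom{N/M}{m}q^m(1-q)^{N/M}\ge\tfrac12(12hm)^{-m}.$$
Start at an alive cell of the first row, and repeatedly move to the heaviest alive successor. At each step, the at least $\delta M$ candidates have weights that are independent of each other and of the earlier rows. By (5), the heaviest has weight at least $m$ with probability at least $1-1/e$. The visited cells form a chain of $<_S$, so
$$\mathbb E\,T_S(X)\ge(h-1)m/2 .$$

For (a), take $\delta=M^{-1/2}$, $h=\lceil\ln k\rceil$ and $m=\lfloor\ln k/(5\ln\ln k)\rfloor$. For large $k$, we have $(12hm)^m\le(\ln k)^{2m}\le k^{2/5}$, so (5) holds. Here $d=O(1)$ and $n=k^{\Theta(1)}$.

For (b), take $\delta=1/12$, $h=\lfloor k/24\rfloor$ and $m=1$. Then (5) holds, $d=O(\log k)$ and $n=2^{O(k\log\log k)}$. ∎

## Appendix C Proof of Theorem 7

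Let $\mu=\mathbb E\max_vX_v$, which we may assume positive, and take $s_0=2\mu$. For each $v$, the event $\max_{u\ne v}X_u\le s_0$ has probability at least $1/2$ and is independent of $X_v$. Therefore
$$\sum_v\mathbb E(X_v-s_0)^+\le2\sum_v\mathbb E\Big[X_v\mathbf 1\big[X_v>s_0\ge\max_{u\ne v}X_u\big]\Big]\le s_0.\tag{6}$$

**Layers.** Fix $j<J$ and put $q_v=\Pr[X_v>s_{j+1}]$. Starting from $V_1=V$, define
$$A_i=\big\{v\in V_i:\ q(\{u\in V_i:u\succ v\})\le1\big\},\qquad V_{i+1}=V_i\setminus A_i,$$
until no task remains. Each $A_i$ is nonempty and upward closed in $V_i$. Setting $\lambda_j=-i$ on $A_i$ thus gives a monotone map, and every cone has $q$-weight at most $2$.

To bound $r_j$, start at a task of $V_{r_j}$. From a task of $V_{i+1}$, inspect its strict descendants in $V_i$ in a fixed topological order. Move to the first one with duration above $s_{j+1}$, or to the last one if there is none.

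No previously inspected task comes after the current task in this order, so each step inspects fresh durations. The candidates have $q$-weight greater than $1$, so each step finds a long task with probability at least $1-1/e$. The visited tasks form a chain, which gives $L\ge(r_j-1)(1-1/e)s_{j+1}$. By Theorem 2, $H=O(L\log^3n)$.

**Groups.** Fix an outcome of Algorithm 1. Run Algorithm 2 with $R=D=1$ and $\nu_v=\mathbb EX_v+s_0/n$. The schedule is now deterministic, and a group has at most three bins and three heavy components.

For each fixed bin of a level-$j$ group, the expression defining $Z_\Gamma/s_j$ is a sum of independent $[0,1]$ variables with mean at most $m_\Gamma/s_j+3$. Hence $\mathbb E\,e^{Z_\Gamma/s_j}\le3e^{2m_\Gamma/s_j+6}$. It follows that
$$Y_\Gamma=(Z_\Gamma-2m_\Gamma)/s_j-8\qquad\text{satisfies}\qquad\mathbb E\,e^{Y_\Gamma}\le1 .$$

**Routes.** Choose a random route by picking a group $\Gamma$ from its call $U$ with probability $p_\Gamma=|\Gamma|/|U|$. Write $\rho_j$ for the level-$j$ groups of a route $\rho$. Let $\Phi_j$ be the average of $\exp\big(\sum_{\Gamma\in\rho_j}Y_\Gamma\big)$ over the random route, so that $\Phi_j$ is a function of $X$.

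Groups of one level are disjoint, so their variables $Y_\Gamma$ are independent. Thus $\mathbb E\,\Phi_j\le1$, and Jensen's inequality gives $\mathbb E\ln\Phi_j\le0$.

The random route agrees with a given route $\rho$ through level $j$ with probability $\prod_{i\le j}\prod_{\Gamma\in\rho_i}p_\Gamma$. So for every $\rho$,
$$\sum_{\Gamma\in\rho_j}Y_\Gamma\le\ln\Phi_j+\sum_{i\le j}\sum_{\Gamma\in\rho_i}\ln(1/p_\Gamma).$$
Multiply by $s_j$, sum over $j$, and use $\sum_{j\ge i}s_j\le2s_i$:
$$\sum_js_j\sum_{\Gamma\in\rho_j}Y_\Gamma\le\sum_js_j\ln\Phi_j+2\sum_is_i\sum_{\Gamma\in\rho_i}\ln(1/p_\Gamma).$$

The last double sum is the integral over $y\in[0,H)$ of $\sum\ln(1/p_\Gamma)$, taken over the groups of $\rho$ whose window interval contains $y$. Each of these groups after the first lies in a call made by the previous one. The product of their ratios $|U|/|\Gamma|$ therefore telescopes to at most $n$, and the double sum is at most $H\ln n$.

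Combining this with (6) and Theorem 3, we obtain
$$\mathbb E\,T_S(X)\le2s_0+2(2+2J)\frac{W+s_0}k+8JH+2H\ln n=O(\log n)\,\frac Wk+O(\log^4n)\,L .\qquad∎$$
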